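# Exact Signal Processing for Generic Implicit Neural Representations with an Asymptotically Optimal Number of Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

INSP-Net processes an implicit neural representation (INR) by applying a fusion function to the derivatives of the INR at the query point. Its original theory approximates convolutions by letting the derivative order grow without bound. We ask which finite order makes the processing exact. We consider scalar networks on $\mathbb R^m$ with $L\ge2$ hidden layers of equal width $w\ge 2m+2$, sine, tanh or softplus activation, and $P$ parameters. We prove that there is a threshold order
$$K_*=(m!\,P)^{1/m}+O_m\big((Lw)^{1/m}\big),$$
uniformly in depth and width. At order $K_*+1$, every shift-invariant operator is exactly an INSP-Net for almost all weights, even if the operator is nonlinear and nonlocal. At order $K_*-2$, no fusion function does this even for Gaussian blur. The number of derivatives needed is therefore $(1+O_m(w^{-1/m}))P$, asymptotically one per parameter. The main step is an asymptotic Alexander–Hirschowitz theorem for these networks: the map from weights to derivatives generically has maximal rank at every order outside a window around $K_*$. We prove that the fusion function exists, but we do not bound its size or conditioning.

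## 1 Introduction

An INR stores a signal in the weights of a coordinate network $\Phi$. Xu et al. [1] proposed to process such a signal without decoding it. Their INSP-Net outputs
$$\Psi(x)=\Pi\big(\Phi(x),\nabla\Phi(x),\dots,\nabla^K\Phi(x)\big),\tag{1}$$
where one fusion function $\Pi$ is shared by all signals. They showed that linear fusion approximates convolution on band-limited signals as $K\to\infty$. They listed the reliance on this limit as a limitation, and left the construction of more expressive operators open.

In this paper we ask: *how many derivatives does it take to process an INR exactly?* For unrestricted signals no finite number is enough. The INRs of a given architecture, however, form a family with only $P$ parameters, and a nonlinear $\Pi$ can exploit this. The classical rank argument of observability theory [5] suggests taking $K\approx P$, which gives $\Pi$ about $P^m/m!$ inputs. Counting parameters suggests that $P$ inputs, that is $K\approx(m!P)^{1/m}$, might already suffice.

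The difficulty is that the derivatives of a network can satisfy hidden relations. For one hidden layer of exponential neurons, deciding when the count is correct is the Alexander–Hirschowitz theorem [8]. We show that the count is asymptotically correct for wide networks of any depth $L\ge 2$. The proof degenerates the network until its weight derivatives become exponential polynomials, and then packs their frequencies into a lattice simplex with little waste.

Our contributions, for the networks specified in Section 2, are as follows.

- We determine the generic rank of the map from weights to derivatives at every order outside a window of relative width $O_m(w^{-1/m})$ (Theorem 1).
- We show that one order above the threshold, Eq. (1) represents every shift-invariant operator exactly, for almost all weights (Theorem 2).
- We show that two orders below the threshold, Eq. (1) fails for every Gaussian blur and every nontrivial compactly supported averaging kernel (Theorem 4).

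## 2 Preliminaries: Implicit Neural Representation

We consider networks
$$\Phi_\theta(x)=c^\top a^{L}+c_0,\qquad a^{l}=\sigma(W_la^{l-1}+b_l),\qquad a^0=x\in\mathbb R^m .$$
Throughout, there are $L\ge2$ hidden layers, each of width $w\ge2m+2$. The activation $\sigma$ is $\sin$ (the SIREN [2] used in [1]), $\tanh$, or softplus. The vector $\theta$ of all weights and biases ranges over $\mathbb R^P$, where
$$P=w(m+1)+(L-1)w(w+1)+w+1 .$$
"Almost every" refers to Lebesgue measure. Constants in $O(\cdot)$ depend only on $m$, unless stated otherwise.

The family is closed under shifts. Replacing $b_1$ by $b_1+W_1a$ defines a volume-preserving linear map $S_a$ with $\Phi_{S_a\theta}=\Phi_\theta(\cdot+a)$.

An *operator* $\mathcal A$ assigns a real function on $\mathbb R^m$ to each function $\Phi_\theta$. It is *shift-invariant* if $\mathcal A[\Phi(\cdot+a)](x)=\mathcal A[\Phi](x+a)$. We do not require linearity, locality or continuity. Convolutions, median and bilateral filters, and convolutional networks without subsampling are examples.

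## 3 Exact Processing via Finitely Many Derivatives

### 3.1 Computational Paradigm

The *jet* $j^K\Phi(x)$ is the vector of the $M_K=\binom{K+m}{m}$ partial derivatives of order at most $K$. Eq. (1) reads $\Psi(x)=\Pi(j^K\Phi(x))$. The function $\Pi$ may depend on the operator and the architecture, but not on $\theta$ or $x$.

Since the family is closed under shifts, it suffices to study the analytic map
$$J_K:\mathbb R^P\to\mathbb R^{M_K},\qquad J_K(\theta)=j^K\Phi_\theta(0).$$
Let $r_K$ be the largest rank of its Jacobian. By analyticity, this rank is attained on an open set of full measure. Clearly $r_K\le\min(P,M_K)$. We define the threshold order as
$$K_*=\min\{K:r_K=P\}.$$

### 3.2 Theoretical Analysis

**Counting derivatives.** Our main theorem says that $r_K=\min(P,M_K)$, except possibly near the order where the two quantities cross.

**Theorem 1.** *There is a constant $C_m$, depending only on $m$, such that every architecture of Section 2 satisfies*
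$$r_K=M_K\ \text{ if }\ K\le(m!P)^{1/m}-C_m(Lw)^{1/m},\qquad r_K=P\ \text{ if }\ K\ge(m!P)^{1/m}+C_m(Lw)^{1/m}.$$

The proof is in Appendix A. Since $P\le M_{K_*}\le (K_*+m)^m/m!$, it follows that
$$(m!P)^{1/m}-m\le K_*\le(m!P)^{1/m}+C_m(Lw)^{1/m}+1 .$$
As $Lw/P\le2/w$, we also get $M_{K_*+1}=(1+O(w^{-1/m}))P$. For images, the threshold is $\sqrt{2P}+O(\sqrt{Lw})$.

**Exact universality.** Full rank identifies the weights only locally. One more order removes the remaining ambiguity in the signal.

**Theorem 2.** *Fix an architecture of Section 2 and let $K\ge K_*+1$. There is a set $\mathcal G\subset\mathbb R^P$ of full measure with the following properties.*

1. *If $\theta\in\mathcal G$, $\theta'\in\mathbb R^P$ and $J_K(\theta)=J_K(\theta')$, then $\Phi_\theta=\Phi_{\theta'}$ on $\mathbb R^m$.*
2. *For every shift-invariant operator $\mathcal A$ there is a function $\Pi$ such that $\mathcal A[\Phi_\theta](x)=\Pi(j^K\Phi_\theta(x))$ whenever $S_x\theta\in\mathcal G$. For each $x$, this covers almost every $\theta$.*

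In [1] the fusion function is a multi-layer perceptron (MLP). Such a fusion block can reach any accuracy at a fixed order.

**Corollary 3.** *In the setting of Theorem 2, suppose that $\theta\mapsto\mathcal A[\Phi_\theta](0)$ is measurable. Fix $x$ and draw $\theta$ from any probability density. For every $\epsilon>0$ there is an MLP $\Pi$ with*
$$\Pr\big(|\mathcal A[\Phi_\theta](x)-\Pi(j^K\Phi_\theta(x))|\le\epsilon\big)\ge1-\epsilon .$$

Both statements are proved in Appendix B.

**Optimality.** A single blur already requires almost the same order as all operators together.

**Theorem 4.** *Fix an architecture of Section 2 and let $K\le K_*-2$. Let $g$ be a nondegenerate Gaussian, or a compactly supported probability measure other than the point mass at $0$. Fix $x$ and draw $\theta$ from any probability density. Then*
$$\lim_{\epsilon\to0}\ \sup_{\Pi\ \mathrm{Borel}}\ \Pr\big(|(g\star\Phi_\theta)(x)-\Pi(j^K\Phi_\theta(x))|\le\epsilon\big)=0 .$$

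The proof is in Appendix C. By Corollary 3, the same limit equals $1$ once $K\ge K_*+1$. Neither bound depends on the size of the kernel.

**Remark.** The restriction to almost all weights is essential. The function $(1-\cos z)^w$ is computed by one sine layer of width $w$. Its $L$-fold composition, applied to $x_1$, is a nonnegative SIREN that vanishes to order $(2w)^L$ at the origin. Its Gaussian blur is positive there, while that of the zero network is $0$. Blurring *all* SIRENs exactly therefore requires $K\ge(2w)^L$.

## 4 Related Work

### 4.1 Processing Implicit Fields

INSP-Net [1] is the starting point of this work. Nsampi et al. [3] reported that it handles only small kernels in practice, and proposed to learn repeated integrals of the field instead. Yarotsky [4] proved universal approximation of equivariant signal transformations by networks built from discretized derivatives. As in [1], this is a limiting statement with no fixed derivative order. We restrict the signals to one architecture and obtain exactness at a finite order.

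### 4.2 Identifiability

Fefferman [7] showed that a generic deep tanh network is determined, up to symmetries, by its whole input-output map. Sontag [6] showed that $2P+1$ generic experiments distinguish the members of an analytic family with $P$ parameters. Madden and Thrampoulidis [12] studied Jacobian ranks of shallow networks at generic inputs. A jet is a degenerate limit of point samples, and rank can drop in a limit, so results on generic samples do not give Theorem 1.

Our Lemma C.1 is the standard rank argument of observability theory [5]. The step from $K_*$ to $K_*+1$ follows the same principle as the flat extension of moment matrices [15].

### 4.3 Dimensions of Network Families

The $K$-jet of $\sum_{j\le w}c_je^{\omega_j\cdot x}$ is a sum of $w$ symmetric rank-one tensors. The Alexander–Hirschowitz theorem [8] gives its generic Jacobian rank exactly, with a known list of exceptions to the parameter count. Analogues for deep networks with monomial activations are studied in [9, 10, 11]. Those works concern the entire polynomial that the network computes. We are not aware of an earlier asymptotically sharp count for truncated jets of deep networks in dimension $m\ge2$.

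Our proof uses two known devices. Nearly linear neurons carry the input through the layers, as in Kidger and Lyons [13]. Exponential spaces are compared with polynomials through their lowest-order terms, as in de Boor and Ron [14].

## 5 Conclusion

**Contribution.** For generic networks of the architectures in Section 2, derivatives at the query point support exact processing by every shift-invariant operator. As the width grows, about one derivative per parameter is both necessary and sufficient, uniformly in the depth.

**Limitations.** (Theory) Theorem 1 leaves the rank inside its window undetermined. We do not treat unequal widths, vector outputs or other activations. Trained weights need not have a density. (Practice) We give no efficient construction of $\Pi$ and no stability estimate. The threshold is also large: for $m=2$, $L=4$ and $w=256$, we have $P=198{,}401$ and $K_*\ge629$. At the low orders used in practice, an INSP-Net blur of such networks is necessarily approximate.

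## Appendix A. Proof of Theorem 1

Write $E(\lambda)=e^{\lambda\cdot x}$. Let $T_\theta$ be the span of the $P$ functions $\partial\Phi_\theta/\partial\theta_i$. The rank of $dJ_K$ at $\theta$ is the dimension of the space of $K$-jets of elements of $T_\theta$. All jets in this appendix are taken at $0$.

### A.1 Jets of exponential polynomials

Call a list $\psi_0,\psi_1,\dots$ of univariate functions *admissible* if its entries are distinct functions $z^ae^{\lambda z}$, and each entry with $a\ge1$ comes after $z^{a-1}e^{\lambda z}$.

**Lemma A.1.** *Given admissible lists $(\psi_{i,k})_{k\ge0}$ for $1\le i\le m$, the $K$-jets of the products $\prod_i\psi_{i,\alpha_i}(x_i)$ with $|\alpha|\le K$ form a basis of $\mathbb R^{M_K}$.*

*Proof.* The functions $\psi_{i,0},\dots,\psi_{i,k}$ span the solution space of a constant-coefficient differential equation of order $k+1$. This space contains a function $\tilde\psi_{i,k}=z^k+\text{higher-order terms}$. Passing from $\psi$ to $\tilde\psi$ is an invertible triangular change of basis, so it preserves the span of the products with $|\alpha|\le K$. The new products are $x^\alpha$ plus terms of higher degree. ∎

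### A.2 Degenerating the network

In each layer $l<L$, designate $m$ neurons as *carriers*. All other neurons, including all those of layer $L$, are *workers*. Let $\mathcal W_l$ be the set of workers in layer $l$. One worker in each layer is its *hub*, and $m$ further workers of layer $L$ are *readouts*.

Choose $\tau_0,\dots,\tau_L\in\mathbb R^m$ and a frequency $\omega_j\in\mathbb R^m$ for each worker $j$. The only requirement is that the hub of layer $l$ has frequency $\tau_{l-1}-\tau_l$. Put $\varrho=-1$ for sine, and $\varrho=2$ for tanh and softplus. For $j\in\mathcal W_l$ and $1\le i\le m$, define
$$\mu_j=\omega_j+\tau_l,\qquad \bar\mu_j=\varrho\,\omega_j+\tau_l,\qquad \mathcal P_i=\{x_i^2,x_i^3\}\cup\{2x_ix_s-x_s^2:s\ne i\}.$$
Let $G_i^l=\sum_j\omega_{j,i}E(\mu_j)$, where $j$ runs over $\mathcal W_l$ if $l<L$, and over the readouts if $l=L$. Consider the following functions, with $1\le i\le m$ throughout:

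- (a) $E(\mu_j)$ and $x_iE(\mu_j)$, for every worker $j$;
- (b) $E(\bar\mu_j)$, for every worker $j$;
- (c) $E(\mu_j+\omega_k)$, for $2\le l\le L$, $j\in\mathcal W_l$ not the hub, and $k\in\mathcal W_{l-1}$;
- (d) $E(\tau_L)$;
- (e) $E(\omega_k)G_i^L$, for $k\in\mathcal W_l$ with $l\le L-2$;
- (f) $p\,G_i^l$, for $p\in\mathcal P_i$ and $2\le l\le L$.

There are exactly $P$ of them. To see this, regard the inputs as the carriers of layer $0$. Group (a) counts the carrier-to-worker weights and the worker biases. Group (b) counts the weights from workers to hubs or to the output, and (c) counts the other weights between workers. Group (d) counts the output bias, and (e) the worker-to-carrier weights. Group (f) counts the carrier-to-carrier weights and the carrier biases.

**Lemma A.2.** *For every such choice of frequencies, $r_K$ is at least the dimension of the span of the $K$-jets of (a)–(f).*

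*Proof.* **Step 1: activations.** Replacing the activation of one neuron by $A\sigma(Bz+C)+D$, with $AB\ne0$, is an invertible affine change of the parameters. For sine we may use complex constants: the minors of $dJ_K$ are entire in $\theta$, so the largest ranks over $\mathbb C^P$ and $\mathbb R^P$ agree.

For $\eta>0$, give the workers the activation
$$\sigma_\eta(z)=e^z+\eta e^{-z},\qquad \frac{e^z}{1+\eta e^z},\qquad \frac{\log(1+\eta e^z)}{\eta}$$
for sine, tanh and softplus respectively. As $\eta\to0$, we have $\sigma_\eta\to e^z$, and $(\sigma_\eta-\sigma_\eta')/\eta$ tends to a nonzero multiple of $e^{\varrho z}$. All limits in this proof hold locally uniformly with all derivatives.

The analytic functions $1,\sigma,\sigma',z\sigma'$ are linearly independent. This is clear for sine, and in the other two cases it follows by expanding at $-\infty$. Hence there is a point $z_0$ at which their Wronskian, $\sigma'$ and $\sigma''$ are all nonzero. Give the carriers the activation
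$$\varphi(z)=\frac{\sigma(z_0+\varepsilon z)-\sigma(z_0)}{\varepsilon\sigma'(z_0)}=z+\chi\varepsilon z^2+\cdots,\qquad\chi\ne0 .$$
Let $V_i$ be the span of the following functions of $y\in\mathbb R^m$:
$$1,\qquad\varphi(y_s),\qquad\varphi'(y_i),\qquad y_s\varphi'(y_i)\qquad(1\le s\le m).$$
Every $p\in\mathcal P_i$ is a limit of elements of $V_i$ as $\varepsilon\to0$. For $y_i^2$ and $y_i^3$, the Wronskian condition gives combinations of the four functions that vanish to order exactly $2$ and $3$ at $z_0$, and we rescale these. For the other polynomials,
$$\frac{y_s\varphi'(y_i)-\varphi(y_s)}{\chi\varepsilon}\to2y_iy_s-y_s^2 .$$

**Step 2: weights.** Let $y^0=x$, and let the carriers compute $y_i^l=\varphi(y_i^{l-1})$. Fix $\gamma>0$. Put $c_j=1$ for readouts and $c_j=\gamma$ for all other workers. Worker $j\in\mathcal W_l$ has output $a_j=\sigma_\eta(z_j)$, with preactivation $z_j=\omega_j\cdot y^{l-1}$. For the hub of a layer $l\ge2$, we add $\sum_{k\in\mathcal W_{l-1}}c_ka_k$ to this preactivation. The network output is $\sum_{k\in\mathcal W_L}c_ka_k$. All other parameters are zero.

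Let $\delta_j$ and $D_i^l$ be the derivatives of the output with respect to the biases of worker $j$ and of carrier $i$ in layer $l$. Write $h_l$ for $\delta_j$ when $j$ is the hub of layer $l$. Put $h_{L+1}=1$, $D_i^L=0$ and $\Gamma_i^l=\sum_{j\in\mathcal W_l}\omega_{j,i}\delta_j$. The chain rule gives
$$\delta_j=c_j\sigma_\eta'(z_j)h_{l+1}\quad(j\in\mathcal W_l),\qquad D_i^l=\varphi'(y_i^{l-1})\beta_i^l,\qquad \beta_i^l:=D_i^{l+1}+\Gamma_i^{l+1}\quad(l<L).$$
The space $T_\theta$ contains each bias derivative, as well as its product with any output of the preceding layer. In particular, it contains

- (a′) $\delta_j$ and $y_i^{l-1}\delta_j$, for $j\in\mathcal W_l$;
- (b′) $(h_{l+1}a_j-\delta_j/c_j)/\eta=h_{l+1}\,(\sigma_\eta-\sigma_\eta')(z_j)/\eta$, for $j\in\mathcal W_l$;
- (c′) $\delta_ja_k$, for $j\in\mathcal W_l$ and $k\in\mathcal W_{l-1}$;
- (d′) the constant $1$;
- (e′) $D_i^{l+1}a_k$, for $k\in\mathcal W_l$ with $l\le L-2$;
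- (f′) $\beta_i^l\,u(y^{l-1})$, for $u\in V_i$ and $1\le l<L$.

To check (f′), note that $\beta_i^l$ is a combination of bias derivatives of layer $l+1$. This accounts for the generators $1$ and $\varphi(y_s)$ of $V_i$. The other generators give $D_i^l$ and $y_s^{l-1}D_i^l$.

**Step 3: limits.** First let $\varepsilon,\eta\to0$ with $\gamma$ fixed. In the limit,
$$y^l=x,\qquad a_j=e^{z_j},\qquad \delta_j=c_ja_jh_{l+1},\qquad D_i^l=\beta_i^l=\sum_{t>l}\Gamma_i^t .$$
Group (b′) yields $h_{l+1}e^{\varrho z_j}$. Group (f′) yields $p\,\beta_i^l$ for $p\in\mathcal P_i$. Taking differences in $l$ then yields $p\,\Gamma_i^l$ for $2\le l\le L$.

Now let $\gamma\to0$, so that $z_j\to\omega_j\cdot x$. The function $h_{l+1}$ is $\gamma^{L-l}$ times the product of the hub outputs in layers $l+1,\dots,L$. Therefore $h_{l+1}/\gamma^{L-l}\to E(\tau_l-\tau_L)$. It follows that
$$\frac{\delta_j}{c_j\gamma^{L-l}}\to E(\mu_j-\tau_L),\qquad \frac{\Gamma_i^l}{\gamma^{L-l+1}}\to E(-\tau_L)G_i^l\quad(l<L).$$
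Also, $\Gamma_i^L$ and each $D_i^l$ with $l<L$ tend to $E(-\tau_L)G_i^L$.

After rescaling, we have thus obtained $E(-\tau_L)$ times each function in (a)–(f). Multiplication by $E(-\tau_L)$ is invertible on $K$-jets, and rank cannot increase in either limit. ∎

### A.3 Frequencies between consecutive layers

Put $n=w-2m-1\ge1$. In each layer, designate $n$ workers other than the hub as *bulk* workers. The remaining non-hub workers are *anchors*. There are $m$ anchors in each layer $l<L$. Layer $L$ has $2m$ anchors, and we take $m$ of them as the readouts.

For an integer $d\ge1$, let
$$v=(d,0,\dots,0),\qquad\Lambda=2d\mathbb Z\times(d\mathbb Z)^{m-1},\qquad\kappa_l=\begin{cases}v&l\text{ odd},\\0&l\text{ even}.\end{cases}$$
The translates of $\{0,\dots,d-1\}^m$ by the points of $\Lambda$ and $\Lambda+v$ partition $\mathbb Z^m$.

Given offsets $o_{-1},\dots,o_L\in\mathbb R^m$ and $n$-element sets $B_l\subset\mathbb Z^m$, we give the bulk of layer $l$ the frequencies $B_l+o_l$, and set
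$$\tau_l=\kappa_l-o_{l-1}-o_l .$$
In group (c), pairs of bulk workers then produce the *main frequencies*
$$B_l+B_{l-1}+\kappa_l\qquad(2\le l\le L).$$
They do not depend on the offsets.

### A.4 The rank below the window

Take $d=\lfloor n^{1/m}\rfloor$, and let $B_l\supset\{0,\dots,d-1\}^m$ for odd $l$. Put
$$R=\big(2\,m!\,d^m(L-1)\lfloor n/2\rfloor\big)^{1/m}-(m+1)d .$$
Since $P=(L-1)w^2+O(Lw)$, we have $R\ge(m!P)^{1/m}-O((Lw)^{1/m})$. There is nothing to prove if $R<0$.

By comparing volumes, $\Lambda$ has at most $(L-1)\lfloor n/2\rfloor$ points $y\ge0$ with $|y|_1\le R$. Distribute them among the sets $B_l$ with $l$ even. If $L$ is even, give $B_L$ at most $\lfloor n/2\rfloor$ of them, and include their translates by $v$ in $B_L$ as well. Complete all choices arbitrarily.

The main frequencies now include every $\lambda\in\mathbb Z_{\ge0}^m$ with $|\lambda|_1\le R$. By Lemma A.1 with $\psi_{i,k}=e^{kz}$, their $K$-jets span $\mathbb R^{M_K}$ for $K\le R$. Lemma A.2 gives $r_K=M_K$.

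### A.5 The rank above the window

Here all $P$ functions must be independent, so we also have to control the frequencies that are not main. We call them *auxiliary*. They are:

- all $\mu_j$ and $\bar\mu_j$, and $\tau_L$;
- the remaining frequencies of group (c);
- the frequencies $\mu_j+\omega_k$ occurring in group (e), where $j$ is a readout.

**Step 1: packing the main frequencies.** Put
$$d=\lceil n^{1/m}\rceil,\qquad N=\lfloor(L-1)^{1/m}\rfloor,\qquad R_0=d\,\big(m!(L-1)(n+1)\big)^{1/m},\qquad R=R_0+(m+1)dN .$$
Then
$$R\le(m!P)^{1/m}+O((Lw)^{1/m}),\qquad dN+R/d=O((Lw)^{1/m}).\tag{2}$$
Let $\Sigma=\{y\in\Lambda:y\ge0,\ |y|_1\le R\}$. Each of the $N^m$ classes of $\Lambda/N\Lambda$ has a nonnegative representative of $\ell^1$ norm at most $(m+1)dN$. By comparing volumes, each class therefore has at least
$$\frac{R_0^m/m!}{2d^mN^m}=\frac{(L-1)(n+1)}{2N^m}\ge\frac{n+1}2$$
points in $\Sigma$. In particular, $|\Sigma|\ge\lceil(L-1)n/2\rceil$.

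List $\Sigma$ class by class. From this list, cut consecutive disjoint blocks $A_l$, one for each even $l$ with $2\le l\le L$. Take $|A_l|=n$ if $l<L$, and $|A_l|=\lceil n/2\rceil$ if $l=L$. Each block meets at most three classes. Fix an $n$-element set $Q\subset\{0,\dots,d-1\}^m$, and choose
$$B_l=Q\ \ (l\text{ odd}),\qquad B_l=A_l\ \ (l<L\text{ even}),\qquad B_L\subset A_L\cup(A_L+v)\ \ (L\text{ even}).$$
The main frequencies use each translate $y+Q$ or $y+v+Q$, with $y\in\Sigma$, at most once. They are therefore distinct points of $\mathbb Z_{\ge0}^m$, of $\ell^1$ norm at most $R+(m+1)d$.

**Step 2: listing the auxiliary frequencies.** Regard the offsets and the anchor frequencies as vector variables. The auxiliary frequencies fall into $O(L)$ families. Each family is a *base* in $\mathbb Z^m$ translated by a nonzero linear *form* in the variables.

In the table, $j$ lies in layer $l$ and $k$ lies in layer $t$. We have $t=l-1$, except that any $t<L$ occurs when $j$ is a readout. "Point" means a single bounded integer multiple of $v$. Row 3 covers the frequencies $\mu_j$ of the hubs together with group (d).

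| Row | Frequencies | Base | Form |
|---|---|---|---|
| 1 | $\mu_j$, $j$ bulk | $B_l+\kappa_l$ | $-o_{l-1}$ |
| 2 | $\bar\mu_j$, $j$ bulk | $\varrho B_l+\kappa_l$ | $(\varrho-1)o_l-o_{l-1}$ |
| 3 | $\tau_l$, $0\le l\le L$ | point | $-o_l-o_{l-1}$ |
| 4 | $\bar\mu_j$, $j$ hub | point | $(\varrho-1)o_l-o_{l-1}-\varrho o_{l-2}$ |
| 5 | $\mu_j+\omega_k$, $j$ bulk, $k$ hub | $B_l+2\kappa_l-\kappa_{l-1}$ | $-o_{l-3}$ |
| 6 | $\mu_j+\omega_k$, $j$ bulk, $k$ anchor | $B_l+\kappa_l$ | $\omega_k-o_{l-1}$ |
| 7 | $\mu_j$, $j$ anchor | point | $\omega_j-o_l-o_{l-1}$ |
| 8 | $\bar\mu_j$, $j$ anchor | point | $\varrho\omega_j-o_l-o_{l-1}$ |
| 9 | $\mu_j+\omega_k$, $j$ anchor, $k$ bulk | $B_t+\kappa_l$ | $\omega_j-o_l-o_{l-1}+o_t$ |
| 10 | $\mu_j+\omega_k$, $j$ anchor, $k$ hub | point | $\omega_j-o_l-o_{l-1}+o_t-o_{t-2}$ |
| 11 | $\mu_j+\omega_k$, $j,k$ anchors | point | $\omega_j+\omega_k-o_l-o_{l-1}$ |

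Since $\varrho\notin\{0,1\}$, two families have the same form in only two situations. In both, the bases are disjoint.

- *Row 1 at layer $l$ and row 5 at layer $l+2$.* For odd $l$, the bases are $Q+v$ and $Q+2v$. For even $l$, they are $A_l$ and a subset of $(A_{l+2}-v)\cup A_{l+2}$.
- *Row 9 at layer $l$ and row 6 at layer $l+1$, with the same anchor.* For even $l$, the bases are $Q$ and $Q+v$. For odd $l$, they are $A_{l-1}+v$ and a subset of $A_{l+1}\cup(A_{l+1}+v)$.

**Step 3: separating the families.** We choose the variables so that:

1. families with different forms are disjoint;
2. no form takes a value in $\mathbb Z^m$, so that no auxiliary frequency is a main frequency;
3. the anchor frequencies of each layer $l<L$ are linearly independent, and so are the readout frequencies.

Call $o_{L-1}$, $o_L$ and the anchor frequencies of layer $L$ the *global* variables. There are $O(1)$ of them. Give them algebraically independent real coordinates. Each remaining variable occurs in only $O(1)$ families. We choose these variables one at a time from
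$$\mathcal X=\big\{dq+\sqrt2\,u:\ q\in\{0,\dots,N-1\}^m,\ u\in\{1,\dots,H\}^m\big\},$$
where the integer $H$ will depend only on $m$.

An integer combination of the variables that involves a global variable cannot lie in $\mathbb Z^m$. The corresponding instances of conditions 1 and 2 therefore hold automatically, as does condition 3 for the readouts. We enforce each other instance when its last variable $X=dq+\sqrt2u$ is chosen. For condition 1, this means the last variable in the difference of the two forms.

*Condition 1.* Only $O(L)$ pairs of families are assigned to $X$, because one family of the pair must involve $X$. A pair with bases $A,A'$ excludes the values with
$$aX\in y_0+A'-A,$$
where $y_0$ is already fixed and $a$ is an integer with $1\le|a|\le4$. Since $\sqrt2$ is irrational, all excluded values have the same $u$. Each block meets at most three classes, so each base lies in $O(1)$ sets of the form $y+[-Cd,Cd]^m+dN\mathbb Z^m$, with $C=O(1)$. The same is then true of $A'-A$. Hence $aq$ has $O(1)$ possible residues modulo $N$, and $q$ has $O(1)$ possible values. In total, $O(L)$ values of $X$ are excluded. As $|\mathcal X|=N^mH^m$ and $L=O(N^m)$, this is a fraction $O(H^{-m})$ of $\mathcal X$.

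*Condition 2.* There are $O(1)$ relevant forms, and each excludes at most one $u$. This is again a fraction $O(H^{-m})$.

*Condition 3.* Each new anchor frequency must avoid the span of the earlier ones in its layer. This is a proper subspace, so for each $q$ it excludes at most $H^{m-1}$ values of $u$. This is a fraction at most $1/H$.

For $H$ large enough in terms of $m$, a permitted value remains at every step. All main and auxiliary frequencies are now pairwise distinct.

**Step 4: independence.** Expand a vanishing linear combination of (a)–(f) in the linearly independent functions $x^\alpha E(\lambda)$. Only group (f) contributes terms with $|\alpha|\ge2$. Write its contribution from layer $l$ as $\sum_ip_iG_i^l$, with $p_i\in\operatorname{span}\mathcal P_i$. Then $\sum_i\omega_{j,i}p_i=0$ for every anchor $j$ of that layer, or for every readout $j$ if $l=L$. By condition 3, all $p_i$ vanish.

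By condition 3 again, the $m$ functions in (e) with a given $k$ form a basis of the span of $E(\mu_j+\omega_k)$ over the readouts $j$. These exponentials and the functions (a)–(d) are distinct functions of the form $x^\alpha E(\lambda)$. So the $P$ functions (a)–(f) are linearly independent.

**Step 5: the order of the jet.** Let $Y_i$ be the set of $i$-th coordinates of the auxiliary frequencies. Each element of $Y_i$ is an integer plus one of $O(1)$ real numbers, which come from $\sqrt2$ and the global variables. The integer either has size $O(dN)$, or is a multiple of $d$ of size $O(R)$. By (2),
$$U:=4\max_i|Y_i|=O((Lw)^{1/m}).$$
For coordinate $i$, form an admissible list as follows. First list $e^{\lambda z},ze^{\lambda z},z^2e^{\lambda z},z^3e^{\lambda z}$ for each $\lambda\in Y_i$. Then list $e^{\lambda z}$ for the integers $\lambda\ge0$ outside $Y_i$, in increasing order.

Every term of (a)–(f) with an auxiliary frequency is a product of list entries with index sum at most $mU$. A main frequency $\lambda$ carries no polynomial factor, and $E(\lambda)$ has index sum at most $|\lambda|_1+mU$. By Lemma A.1, the $K$-jet map is therefore injective on the span of (a)–(f) whenever
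$$K\ge R+(m+1)d+mU .$$
For such $K$, Step 4 and Lemma A.2 give $r_K=P$. By (2), the right-hand side is at most $(m!P)^{1/m}+O((Lw)^{1/m})$. Together with Section A.4, this proves Theorem 1. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

For $a\in\mathbb R^m$, let $X_a(\theta)=\frac{d}{ds}\big|_{s=0}S_{sa}\theta$. The flow of this vector field is $S_{sa}$, and
$$dJ_k(\theta)\,X_a(\theta)=j^k(a\cdot\nabla\Phi_\theta)(0).\tag{3}$$
The right-hand side is a linear function of $J_{k+1}(\theta)$.

*Proof of Theorem 2.* Put $k=K_*$. It suffices to treat $K=k+1$. We construct $\mathcal G$ by discarding null sets.

Let $Z$ be the closed null set on which $dJ_k$ has rank less than $P$. Since $J_k$ is locally Lipschitz, $J_k(Z)$ has zero $P$-dimensional Hausdorff measure. Outside $Z$, the map $J_k$ is locally bi-Lipschitz. Hence $J_k^{-1}(J_k(Z))$ is null, and we discard it. For the remaining $\theta$, every $\theta'$ with the same jet lies outside $Z$.

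Cover the complement of $Z$ by countably many open sets $U$ with the following property: for some linear map $\pi$ to $\mathbb R^P$, the map $\pi J_k$ is an analytic diffeomorphism from $U$ onto an open set. For each $U$, define the analytic map
$$\psi=(\pi J_k|_U)^{-1}\circ\pi J_k$$
on the open set $O=(\pi J_k)^{-1}(\pi J_k(U))$. If $\theta'\in U$ and $J_{k+1}(\theta')=J_{k+1}(\theta)$, then $\theta\in O$ and $\theta'=\psi(\theta)$.

On each component of $O$, the analytic map $J_{k+1}\circ\psi-J_{k+1}$ either vanishes identically or has a null zero set. Discard these countably many null sets, and let $\mathcal G$ be what remains.

It remains to consider a component on which $J_{k+1}\circ\psi=J_{k+1}$. Differentiating $J_k\circ\psi=J_k$ and using (3), we get
$$dJ_k(\psi(\theta))\,d\psi(\theta)X_a(\theta)=dJ_k(\theta)X_a(\theta)=dJ_k(\psi(\theta))\,X_a(\psi(\theta)).$$
Since $dJ_k(\psi(\theta))$ is injective, $d\psi\,X_a=X_a\circ\psi$. Thus $\psi$ maps flow lines to flow lines, and $\psi(S_x\theta)=S_x\psi(\theta)$ for small $x$. Consequently,
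$$\Phi_\theta(x)=J_0(S_x\theta)=J_0(\psi(S_x\theta))=J_0(S_x\psi(\theta))=\Phi_{\psi(\theta)}(x)$$
for small $x$. By analyticity, this holds on all of $\mathbb R^m$, which proves part 1.

For part 2, set $\Pi(J_K(\theta))=\mathcal A[\Phi_\theta](0)$ for $\theta\in\mathcal G$, and set $\Pi=0$ elsewhere. By part 1, this is well defined. If $S_x\theta\in\mathcal G$, then
$$\mathcal A[\Phi_\theta](x)=\mathcal A[\Phi_{S_x\theta}](0)=\Pi(J_K(S_x\theta))=\Pi(j^K\Phi_\theta(x)).\qquad∎$$

*Proof of Corollary 3.* The vector $S_x\theta$ also has a density, so we may assume $x=0$. By Lusin's theorem, there is a compact set $\mathcal K\subset\mathcal G$ of probability at least $1-\epsilon$ on which $\theta\mapsto\mathcal A[\Phi_\theta](0)$ is continuous. The map $J_K:\mathcal K\to J_K(\mathcal K)$ is a quotient map, so the function $\Pi$ of Theorem 2 is continuous on the compact set $J_K(\mathcal K)$. One-hidden-layer MLPs with any continuous nonpolynomial activation approximate continuous functions uniformly on compact sets [16]. This gives the required MLP. ∎

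## Appendix C. Proof of Theorem 4

**Lemma C.1.** *If $1\le k\le K_*$, then $r_k>r_{k-1}$.*

*Proof.* Suppose $r_k=r_{k-1}$. By the constant rank theorem, $J_k$ is an analytic function of $J_{k-1}$ on some open set. Differentiating along the fields $X_a$ and using (3) shows that $J_{k+1}$ is an analytic function of $J_k$ there, and hence of $J_{k-1}$. By induction, the same holds for every higher jet. Thus $P=r_{K_*}=r_{k-1}$, which contradicts the definition of $K_*$. ∎

*Proof of Theorem 4.* Again assume $x=0$, and put $f(\theta)=\int\Phi_\theta(-y)\,dg(y)$. All derivatives of $\Phi_\theta(y)$ in $(\theta,y)$ grow at most polynomially in $y$, locally uniformly in $\theta$. So $f$ is smooth, and we may differentiate under the integral.

**Step 1: a moment that the jet does not determine.** Choose an even $k$ with $K<k\le K_*$, and define
$$\ell(u)=\int D^ku(0)[y,\dots,y]\,dg(y).$$
For an invertible matrix $A$, let $\theta_A$ be obtained from $\theta$ by replacing $W_1$ with $W_1A$. This is a linear automorphism of $\mathbb R^P$, and $T_{\theta_A}=\{u\circ A:u\in T_\theta\}$. In particular, it preserves the rank of $dJ_{k-1}$.

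Take $\theta$ at which $dJ_{k-1}$ and $dJ_k$ attain their largest ranks. By Lemma C.1, some $u\in T_\theta$ has $j^{k-1}u(0)=0$ and $D^ku(0)\ne0$. Choose $b$ with $D^ku(0)[b,\dots,b]\neq0$. Since $k$ is even and $g$ is not the point mass at $0$, there is a vector $a$ with $\int(a\cdot y)^k\,dg(y)>0$. Then $\ell(u\circ A)\ne0$ for $A=ba^\top$, and hence for some invertible $A$ close to it.

The analytic map $\theta\mapsto(J_{k-1}(\theta),\ell(\Phi_\theta))$ therefore has rank $r_{k-1}+1$ at one point, and so almost everywhere. It follows that, for almost every $\theta$, some $u\in T_\theta$ satisfies $j^Ku(0)=0$ and $\ell(u)\ne0$.

**Step 2: from the moment to the convolution.** For such $\theta$ and $u$, put $F(s)=\int u(-sy)\,dg(y)$. This function is smooth, and $F^{(k)}(0)=\ell(u)\ne0$. It is also analytic for $s>0$. For compactly supported $g$ this is immediate, and for a Gaussian it follows by moving $s$ into the density through a change of variables. Hence $F$ has only countably many positive zeros.

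Whenever $F(s)\ne0$, the element $u(s\,\cdot)$ of $T_{\theta_{sI}}$ shows that $df$ does not vanish on the kernel of $dJ_K$ at $\theta_{sI}$. By Fubini's theorem, there is a fixed $s>0$ for which this holds for almost every $\theta$. Since $\theta\mapsto\theta_{sI}$ is a linear automorphism, we conclude that
$$\operatorname{rank}dJ_K=r_K,\qquad\operatorname{rank}d(J_K,f)=r_K+1$$
on an open set of full measure.

**Step 3: the probability bound.** Each point of this open set lies in a relatively compact coordinate box whose first $r_K$ coordinates are components of $J_K$, and whose next coordinate is $f$. On such a box, $J_K$ depends only on the first $r_K$ coordinates. For any Borel $\Pi$, the event $|f-\Pi(J_K)|\le\epsilon$ therefore meets each coordinate line in the $f$ direction in a set of length at most $2\epsilon$.

By Fubini's theorem and absolute continuity, the probability of this event within the box tends to $0$ as $\epsilon\to0$, uniformly in $\Pi$. Finitely many boxes carry all but an arbitrarily small part of the probability. This proves the theorem. ∎
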